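# A POLYNOMIAL-TIME RESOLVENT ALGORITHM FOR PSEUDOMONOTONE MIXED QUASI VARIATIONAL INEQUALITIES WITH ANGLE-BOUNDED BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed quasi variational inequalities on a compact convex subset of $\mathbb R^n$ in which the operator is pseudomonotone but its sum with the subdifferential of the bifunction need not be. Such problems may have no Minty solution. We assume that the operator is Lipschitz and pseudomonotone on $\mathbb R^n$ and satisfies a Łojasiewicz inequality with exponent $\alpha$. The bifunction is assumed convex in its first argument, skew-symmetric, Lipschitz coupled and $\sigma$-angle-bounded. We prove that an $\epsilon$-solution can be found with a number of operator evaluations, resolvents and arithmetic operations that is polynomial in $n$, $\sigma$, $\alpha$ and the logarithms of $1/\epsilon$ and of the other constants. Without angle-boundedness, the bound is polynomial in $1/\epsilon$.

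2020 *Mathematics Subject Classification*: 49J40, 65K15, 90C60.

*Key words and phrases*: Mixed quasi variational inequalities, pseudomonotone operators, angle-bounded operators, resolvent operator, polynomial complexity.

## 1. INTRODUCTION

A mixed quasi variational inequality couples an operator $T$ with a bifunction $\varphi(v,u)$ that is convex in $v$ and depends on the unknown $u$. The model includes classical and mixed variational inequalities. Its numerical treatment is usually based on the resolvent of $\varphi(\cdot,u)$, see [5, 14, 15]. One aim of this literature has been to solve the problem when $T$ is merely pseudomonotone and $\varphi$ is skew-symmetric. These are the structural hypotheses under which Bnouhachem, Noor, Massaq and Zhaohan [5] propose their predictor-corrector methods.

Pseudomonotonicity, however, is not preserved by addition. Inequality (3.16) of [5], on which the convergence proof there rests, does not follow from these hypotheses. In Example 2.1 below it fails, and the unique solution repels the basic resolvent iteration.

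The available polynomial-time methods meet the same obstacle. Ellipsoid methods solve monotone problems [11, 13]. Anagnostides, Farina, Sandholm and Zhang [2] extended them to variational inequalities with a Minty solution, and Soleymani, Farina and Jaillet [16] to inclusions with a Minty solution. Our problems need not have one. Splitting methods for nonmonotone sums, such as [1], use quantitative semimonotonicity conditions instead.

In this paper we give a polynomial-time algorithm that needs no Minty solution (Theorem 3.2). The feasible set is compact. The operator is pseudomonotone and Lipschitz on the whole space and satisfies a Łojasiewicz inequality. The bifunction has a Lipschitz coupling and is angle-bounded in the sense of Brezis and Browder [6], which holds, for instance, if the skew-symmetry inequality is valid for triples as well as pairs. The dimension, the angle bound and the Łojasiewicz exponent enter the running time polynomially. The accuracy and all other constants enter through their logarithms. If angle-boundedness is dropped, we obtain only a bound polynomial in $1/\epsilon$ (Corollary 3.1).

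The method first solves the problem with $T$ replaced by an unspecified nonnegative multiple of itself, and then adjusts the multiple by bisection. This is in the spirit of Negishi's welfare weights [12]. Since neither term has a potential, there are no level sets on which to bisect. We use instead a resolvent of $T$ on a ball, with a radius rule that gives a monotonicity inequality between *consecutive* iterates. Such inequalities suffice for an energy estimate of the kind known for Halpern's iteration [7]. We combine this estimate with a change of metric obtained from $2n$ points on the graph of the second operator. The change of metric borrows the log-determinant objective from inscribed ellipsoids [17] and is analysed with Fitzpatrick's function [8]. The final bisection is repeated along the trajectories, as in the straddle-orbit technique of dynamical systems [3].

## 2. PRELIMINARIES

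Let $H=\mathbb R^n$, with the Euclidean inner product and norm and with closed unit ball $\mathbb B$. Let $K\subset H$ be nonempty, compact and convex, and let $T\colon H\to H$. Let $\varphi\colon K\times K\to\mathbb R$ be convex and lower semicontinuous in its first argument. The *mixed quasi variational inequality* asks for $u\in K$ such that

$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall\ v\in K.\tag{2.1}$$

We call $u\in K$ an *$\epsilon$-solution* if the left side is at least $-\epsilon\|v-u\|$ for all $v\in K$.

If $\varphi(v,u)=\psi(v)$, then (2.1) is the mixed variational inequality. If $\varphi=0$, it is the classical variational inequality [9].

We write

$$Au=\{a\in H:\ \langle a,v-u\rangle\le\varphi(v,u)-\varphi(u,u),\ \forall\ v\in K\},$$

so that (2.1) reads $0\in Tu+Au$. For $\rho>0$, the *resolvent* $J_{\varphi(u)}[x]$ is the minimizer of $\rho\varphi(v,u)+\frac12\|v-x\|^2$ over $v\in K$.

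**Definition 2.1.** [10] The operator $T$ is *pseudomonotone* if, for all $u,v\in H$, the inequality $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$.

**Definition 2.2.** The bifunction $\varphi$ is *skew-symmetric* if

$$\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v),\quad\forall\ u,v\in K.$$

In this case $A$ is monotone.

**Definition 2.3.** [6] A monotone operator $A$ is *$\sigma$-angle-bounded* if

$$\langle a-b,v-u'\rangle\le\sigma\langle a-a',u-u'\rangle,\quad\forall\ a\in Au,\ a'\in Au',\ b\in Av.\tag{2.2}$$

We then also call $\varphi$ $\sigma$-angle-bounded.

**Remark 2.1.** Property (2.2) is preserved, with the same $\sigma$, by sums, positive multiples and the substitution $A\mapsto M^\top A(x+M\,\cdot)+p$. In particular, it does not bound any condition number. By the definition of $A$,

$$\begin{aligned}\langle a-b,v-u'\rangle-\langle a-a',u-u'\rangle&=\langle a,v-u\rangle+\langle b,u'-v\rangle+\langle a',u-u'\rangle\\&\le\varphi(v,u)+\varphi(u',v)+\varphi(u,u')-\varphi(u,u)-\varphi(v,v)-\varphi(u',u').\end{aligned}\tag{2.3}$$

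So $\sigma=1$ if skew-symmetry holds for triples, that is, if the last expression is never positive. This covers every convex $\varphi(v,u)=\psi(v)$.

Diagonalization shows that a monotone normal matrix is $\sigma$-angle-bounded if its eigenvalues satisfy $|\lambda|\le2\sqrt\sigma\operatorname{Re}\lambda$. Thus $I-P$ is $n^2$-angle-bounded for every permutation matrix $P$. By Birkhoff's theorem, so is $\psi(v)+\langle Cu,v\rangle$ whenever $C$ is the Laplacian of a balanced directed graph with arbitrary nonnegative weights.

The following assumptions are in force from now on. In them $L,R,\ell\ge1$ and $\nu\in(0,1]$ are known constants, and $\alpha,\sigma$ are known positive integers.

- **(A1)** $K\subset R\mathbb B$, and a point of $K$ is known.
- **(A2)** $T$ is pseudomonotone and $L$-Lipschitz on $H$, and $\|T0\|\le L$.
- **(A3)** With $Z=T^{-1}(0)$ and $d(u,\emptyset)=\infty$,
$$\|Tu\|\ge\nu\left(\frac{\min\{1,d(u,Z)\}}{1+\|u\|}\right)^{\alpha},\quad\forall\ u\in H.$$
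- **(A4)** $\varphi$ is skew-symmetric, and for all $u,u',v,v'\in K$,
$$\varphi(v',u)-\varphi(v,u)+\varphi(v,u')-\varphi(v',u')\le\ell\|u-u'\|\|v-v'\|.$$
- **(A5)** $\varphi$ is $\sigma$-angle-bounded.

Assumption (A3) is used only in Lemma 2.5. It holds with $\alpha=1$ if $\|T\|$ is bounded away from zero, or if $T$ is strongly pseudomonotone and has a zero. No smoothness of $\varphi(\cdot,u)$ is assumed.

**Example 2.1.** Let $n=2$, $K=4\mathbb B$ and

$$Tu=(4-3\tanh u_1,\ 0),\qquad\varphi(v,u)=(u_1+2u_2-4)v_1+(u_2-2u_1)v_2.$$

The assumptions hold with $\alpha=1$ and $\sigma=2$. Problem (2.1) is the variational inequality for

$$Wu=(u_1+2u_2-3\tanh u_1,\ u_2-2u_1).$$

Since $\langle Wu,u\rangle>0$ on the boundary of $K$, the solutions are the zeros of $W$, and the only zero is $0$.

For $u=(t,0)$ with $t\ne0$ small, both $\langle Wu,u\rangle$ and $\langle Tu,u\rangle+\varphi(u,0)-\varphi(0,0)$ are negative. Hence there is no Minty solution, and [5, (3.16)] fails. The eigenvalues of $W'(0)$ are $(-1\pm i\sqrt7)/2$. Therefore $0$ repels the iteration $u\mapsto J_{\varphi(u)}[u-\rho Tu]$ for every $\rho>0$.

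We work in the real-number model. An arithmetic operation, a comparison, a square root, an evaluation of $T$ and an evaluation of $J_{\varphi(u)}[x]$ each take unit time. Fix $\epsilon\in(0,1]$ and put

$$\mathcal L=n+\sigma+\alpha+\log\frac{2LR\ell}{\nu\epsilon}.$$

*Polynomial time* means time bounded by a universal polynomial in $\mathcal L$. A quantity is *moderately bounded* if its norm is at most $2^{q(\mathcal L)}$ for such a polynomial $q$. A positive number is *moderate* if both it and its reciprocal are moderately bounded.

We set

$$\rho=\frac{\epsilon}{10\ell L^2R},\qquad J=(I+\rho A)^{-1},\qquad B=\frac{I-J}{\rho}.$$

**Lemma 2.1.** *The map $J\colon H\to K$ is everywhere defined and single-valued, and $Bx\in A(Jx)$. The operator $B$ is monotone, $\rho^{-1}$-Lipschitz and $\sigma$-angle-bounded. Both maps can be evaluated to any moderate accuracy in polynomial time.*

*Proof.* Add the optimality conditions for $v=J_{\varphi(u)}[x]$ and $v'=J_{\varphi(u')}[x]$. By (A4), $\|v-v'\|\le\rho\ell\|u-u'\|$. Hence $u\mapsto J_{\varphi(u)}[x]$ is a contraction of $K$ with factor at most $1/10$. Its fixed point is $Jx$.

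Monotonicity of $A$ gives $\langle Bx-Bx',x-x'\rangle\ge\rho\|Bx-Bx'\|^2$. Finally, $I=J+\rho B$ and (2.2) give

$$\langle Bx-Bv,v-x'\rangle\le\sigma\langle Bx-Bx',Jx-Jx'\rangle+\frac\rho4\|Bx-Bx'\|^2\le\sigma\langle Bx-Bx',x-x'\rangle.\qquad\square$$

By Minty's lemma, $Z=\{z:\langle Tv,v-z\rangle\ge0,\ \forall\ v\in H\}$, so $Z$ is closed and convex. Let $N_Z$ be its normal cone and $P_Z$ the projection onto it. Define

$$\Gamma=\{(x,\lambda Tx):x\notin Z,\ \lambda\ge0\}\cup\{(x,p):x\in Z,\ p\in N_Z(x)\}.$$

For $(x,p),(x',p')\in\Gamma$, pseudomonotonicity gives

$$x'\in Z\ \Longrightarrow\ \langle p,x'-x\rangle\le0,\tag{2.4}$$

$$\min\{\langle p,x'-x\rangle,\ \langle p',x-x'\rangle\}\le0.\tag{2.5}$$

We also have

$$\|p-Tx\|=\big|\,\|p\|-\|Tx\|\,\big|,\quad\forall\ (x,p)\in\Gamma.\tag{2.6}$$

**Lemma 2.2.** *For $z\in H$ and $r\ge0$ there is exactly one point $x=\Pi(z,r)$ such that $(x,z-x)\in\Gamma$ and $\|z-x\|\le r$, with equality if $x\notin Z$. If $\delta=\|z-z'\|+|r-r'|$, then*

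$$\|\Pi(z,r)-\Pi(z',r')\|^2\le\delta\,(2\max\{r,r'\}+\delta).\tag{2.7}$$

*Proof.* If $d(z,Z)\le r$, take $x=P_Zz$. Otherwise take a solution of the variational inequality for $T$ on $z+r\mathbb B$, which exists by [9]. It satisfies $z-x=rTx/\|Tx\|$.

Let $x,x'$ be any such points for $(z,r)$ and $(z',r')$, and put $p=z-x$, $p'=z'-x'$. If both points lie in $Z$, adding the two inequalities (2.4) gives $\|x-x'\|\le\|z-z'\|$. Otherwise, by (2.4), (2.5) and symmetry, we may assume that $x\notin Z$ and $\langle p,x'-x\rangle\le0$. Then

$$r^2+\|x'-x\|^2\le\|z-x'\|^2\le(r+\delta)^2.$$

This proves (2.7) and uniqueness. □

The next lemma replaces the firm nonexpansiveness of monotone resolvents.

**Lemma 2.3.** *Let $(x,z-x)\in\Gamma$, $z'\in H$ and $x'=\Pi(z',r')$. Suppose that $r'=\|z'-x\|$, or that $z=x$ and $r'\le\|z'-x\|$. Then*

$$\|(x'-x)-(z'-z)\|\le\|z'-z\|.$$

*Proof.* We first show that $\langle z-x,x'-x\rangle\le0$. This is clear if $z=x$ or $x'=x$, and it follows from (2.4) if $x'\in Z$. In the remaining case $\|z'-x'\|=\|z'-x\|$. Hence $\langle z'-x',x-x'\rangle=\frac12\|x-x'\|^2>0$, and (2.5) applies.

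Since $\|z'-x'\|\le\|z'-x\|$, we also have $\langle z'-x,x'-x\rangle\ge\frac12\|x'-x\|^2$. Subtracting gives $\langle z'-z,x'-x\rangle\ge\frac12\|x'-x\|^2$, which is equivalent to the assertion. □

We use the following special case of [2, Theorem 1.5].

**Lemma 2.4.** [2] *Let $\Lambda\ge2$, and let $X\subset H$ be a ball with radius in $[1/\Lambda,\Lambda]$. Let $W\colon X\to H$ be $\Lambda$-Lipschitz and bounded by $\Lambda$. Suppose that some $x^*\in X$ satisfies $\langle Wv,v-x^*\rangle\ge0$ for all $v\in X$. Then a point $x\in X$ with $\langle Wx,v-x\rangle\ge-1/\Lambda$ for all $v\in X$ can be found in time polynomial in $n$ and $\log\Lambda$.*

By pseudomonotonicity, this lemma applies to $T$ on any ball.

**Lemma 2.5.** *If $z$ and $r$ are moderately bounded, then $\Pi(z,r)$ can be computed to any moderate accuracy in polynomial time.*

*Proof.* Let $\|z\|,r\le\Lambda$ with $\Lambda\ge1$ moderate, and let $\delta\in(0,1)$ be moderate. If $r\le\delta$, return $z$. Otherwise put $\nu_0=\nu(\delta/(1+2\Lambda))^\alpha$.

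For a trial radius $t\in[\delta/2,r]$, Lemma 2.4 yields $x\in z+t\mathbb B$ with $\langle Tx,v-x\rangle\ge-\nu_0\delta^2/(2\Lambda)$ on this ball. Call $t$ *regular* if $\|Tx\|\ge\nu_0$.

Suppose that $t$ is regular, and put $g=Tx/\|Tx\|$. The choice $v=z-tg$ gives

$$\|z-x-tg\|^2\le2t^2-2t\langle g,z-x\rangle\le\delta^2.$$

Hence $x=\Pi(z',t)$ for some $z'$ with $\|z'-z\|\le\delta$. We also call $t=0$ regular, with $x=z$. If $t$ is not regular, then (A3) gives $d(z,Z)\le t+\delta$.

If $r$ is regular, return its point. Otherwise bisection finds a regular $t_1$ and a nonregular $t_2\le r$ with $0<t_2-t_1\le\delta$. Return the point of $t_1$, and note that $\Pi(z,t_2+\delta)=P_Zz=\Pi(z,r+\delta)$. In both cases (2.7) bounds the error by $O(\sqrt{\Lambda\delta})$. □

## 3. MAIN RESULTS

In this section we give two algorithms. The first maps a real parameter to a pair $(x,p)\in\Gamma$ with $p\approx-Bx$. The second searches among such pairs for one with $\|p\|\approx\|Tx\|$.

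We fix

$$\beta=(600\sigma n^5)^2,\qquad D=16\sigma n^3\beta,\qquad\gamma=D^{-3},\qquad N=D^7,\qquad m=\left\lceil\log_2\frac{64DR^2}{\rho^2\epsilon^2}\right\rceil.$$

The first algorithm has $m$ stages of $N$ steps each. Stage $j$ has the *level* $h=2^{-j}R^2/\rho$.

A *frame* is a triple $f=(x,p,M)$ with $x,p\in H$ and $M$ an invertible matrix. We call $(x,p)$ its *anchor*. At level $h$ we put

$$T_f(y)=M^\top T(x+My),\qquad B_f(y)=\frac1hM^\top\big(B(x+My)+p\big),\qquad c_f=\frac{M^\top p}{\gamma h}.$$

The operator $B_f$ is monotone and $\sigma$-angle-bounded. The operator $T_f$ is pseudomonotone, and $\Pi_f$ denotes its map from Lemma 2.2. If $x$, $M$ and $M^{-1}$ are moderately bounded, then $T_f$ satisfies (A2) and (A3) with moderate constants and the same $\alpha$. So Lemma 2.5 applies to $\Pi_f$.

**Definition 3.1.** A frame is *centred* if

$$\langle B_fv,v\rangle\ge\|v\|+\|B_fv\|-D,\quad\forall\ v\in H,\tag{3.1}$$

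and *well centred* if

$$\langle B_fv,v\rangle\ge2\|v\|+2\|B_fv\|-D/2,\quad\forall\ v\in H.\tag{3.2}$$

Let $g_1,\dots,g_{2n}$ be the coordinate vectors and their negatives, and let $\operatorname{av}$ denote the average over $i=1,\dots,2n$. For $y\in H$ and a symmetric matrix $S$ put

$$y_i=y+Sg_i,\qquad a_i=B_f(y_i),\qquad a=\operatorname{av}a_i,\qquad F=\operatorname{av}a_ig_i^\top.$$

Given $b\in H$, we consider the system

$$y+a/\gamma=b,\qquad\tfrac12(F+F^\top)=\beta S^{-1},\qquad S\succ0.\tag{3.3}$$

A *state* is a tuple $\xi=(f,w,r,s)$, where $f$ is a frame, $w\in H$ and $r,s\in\mathbb R$. We regard states as points of a Euclidean space. The variable $s$ is a clock. It acts through

$$\chi(s)=\min\{1,\max\{0,s+1\}\},$$

which switches $T$ off while $s\le-1$. Note that $\chi(s+1)<1$ implies $\chi(s)=0$.

**Algorithm 3.1**

**Step 1.** Given $s\in\mathbb R$, set

$$x=\Pi(0,\max\{s,0\}),\qquad f=(x,-x/\rho,RI).$$

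Take the state $(f,0,\|c_f\|,s)$, and let $j=0$, $k=1$.

**Step 2.** For the current state $(f,w,r,s)$ and $t=k/N$, compute two predictors:

1) the point $X=\Pi_f(w+c_f,\chi(s)|r|)$;

2) the solution $(y,S)$ of (3.3) for $b=(X-w)/t$, with its vector $a$.

**Step 3.** Set

$$w^+=-ta/\gamma,\qquad r^+=\|w^++c_f-X\|.$$

If $k<N$, take the new state $(f,w^+,r^+,s+1)$, increase $k$ by one and go to Step 2.

**Step 4.** Compute $X^+=\Pi_f(w^++c_f,\chi(s+1)r^+)$ and the frame

$$f^+=\Big(x+MX^+,\quad p+\gamma hM^{-\top}(w^+-X^+),\quad\frac{MS}{5n}\Big).$$

Take the new state $(f^+,0,\|c_{f^+}\|,s+2)$ at level $h/2$. Increase $j$ by one and set $k=1$. Stop if $j=m$, and otherwise go to Step 2.

We first show that the second predictor is well defined.

**Lemma 3.1.** *Let $f$ be centred. Then* (3.3) *has a unique solution for each $b$. With $E=\operatorname{av}(\|y_i\|+\|a_i\|)$, it satisfies*

$$E\le\langle a,y\rangle+2D,\qquad\|y\|,\|a\|\le E,\qquad\|S\|\le nE,\qquad\|S^{-1}\|\le E/\beta.\tag{3.4}$$

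*The solutions for two vectors $b,b'$ satisfy $\langle a-a',y-y'\rangle\ge0$. If $b$, $f$ and $M^{-1}$ are moderately bounded, the solution is Lipschitz in $(b,f)$ with a moderate constant, and it can be computed to any moderate accuracy in polynomial time.*

*Proof.* The solutions are the zeros of

$$\Phi(y,S)=\big(\gamma(y-b)+a,\ \tfrac12(F+F^\top)-\beta S^{-1}\big).$$

For the Frobenius inner product we have

$$\langle a-a',y-y'\rangle+\langle F-F',S-S'\rangle=\operatorname{av}\langle a_i-a_i',y_i-y_i'\rangle\ge0.\tag{3.5}$$

Thus $\Phi$ is the sum of a continuous monotone map and the subdifferential of $-\beta\log\det S$. It is maximal monotone [4] and strictly monotone.

By (3.1),

$$\langle\Phi(y,S),(y,S)\rangle\ge\operatorname{av}\|y_i\|-\gamma\|b\|^2/4-D-n\beta,$$

which is positive outside a bounded set. Hence the zeros of $\Phi+\delta I$ stay bounded as $\delta\downarrow0$. Any cluster point of them is a zero of $\Phi$.

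At a solution,

$$\operatorname{av}\langle a_i,y_i\rangle=\langle a,y\rangle+n\beta.\tag{3.6}$$

Together with (3.1) and $n\beta\le D$, this gives the first inequality in (3.4). The second is immediate. The last two follow from $\|S\|\le\frac12\sum_i\|y_i\|$ and $\beta\|S^{-1}\|\le\|F\|\le\operatorname{av}\|a_i\|$. Since $\langle S^{-1}-S'^{-1},S-S'\rangle\le0$, inequality (3.5) gives $\langle a-a',y-y'\rangle\ge0$.

Finally, $\langle a,y\rangle=\gamma\langle b-y,y\rangle\le\|b\|^2$, so $E\le E_0:=2D+\|b\|^2$. The solution therefore lies, with a moderate margin, inside the convex set

$$\|y\|\le2E_0,\qquad\frac\beta{2E_0}I\preceq S\preceq2nE_0I.$$

On this set $\Phi$ is strongly monotone, and it is Lipschitz in $(y,S,b,f)$, with moderate constants. This gives the Lipschitz dependence.

To compute the solution, apply the ellipsoid method on this set, as in [11]. At a feasible centre, either $\Phi$ is smaller than a prescribed moderate tolerance, or its cut retains a ball of moderate radius about the solution. The same is true if $B$ is evaluated with a sufficiently small moderate error. The volume bound gives termination in polynomial time. □

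For a state $\xi$ at step $k$ with a centred frame, define

$$e=w^+-w=ty-X,\qquad V_k(\xi)=\frac{\gamma N}2\|e\|^2+t\langle a,y\rangle.$$

**Lemma 3.2.** *Let $\xi$ have a centred frame.*

(i) *If $\xi$ was produced by Step* 1 *or Step* 4*, then its anchor lies in $\Gamma$ and $V_1(\xi)\le0$.*

(ii) *If $k<N$ and $\xi^+$ is the next state, then $V_{k+1}(\xi^+)\le V_k(\xi)$.*

*Proof.* (i) The set $\Gamma$ is a cone in its second component, so the anchor of Step 1 lies in $\Gamma$. The anchor of Step 4 equals

$$\big(x+MX^+,\ \gamma hM^{-\top}(w^++c_f-X^+)\big),$$

which lies in $\Gamma$ by the definition of $\Pi_f$.

In both cases the new state has $\chi(s)=1$ or $p=0$. Its radius $\chi(s)|r|$ therefore equals $\|c_f\|$, and uniqueness in Lemma 2.2 gives $X=0$. Then $b=0$, $a=-\gamma y$ and $e=y/N$. So $V_1=-\gamma\|y\|^2/(2N)\le0$.

(ii) Primes denote the quantities of step $k+1$. Lemma 2.3, applied to $T_f$, gives

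$$\|X'-ty\|=\|(X'-X)-e\|\le\|e\|.\tag{3.7}$$

Moreover, $t'a'-ta=-\gamma e'$ and $t'y'-ty=e'+(X'-ty)$. We use the identity

$$\langle t'a'-ta,t'y'-ty\rangle=tt'\langle a'-a,y'-y\rangle+(t'-t)\big(t'\langle a',y'\rangle-t\langle a,y\rangle\big).$$

Its first term on the right is nonnegative by Lemma 3.1. Hence

$$\frac1N\big(t'\langle a',y'\rangle-t\langle a,y\rangle\big)\le-\gamma\|e'\|^2+\gamma\|e'\|\|e\|\le\frac\gamma2\big(\|e\|^2-\|e'\|^2\big).\qquad\square$$

The next lemma is the key to the complexity bound. It shows that the level can be halved while the constant $D$ stays the same.

**Lemma 3.3.** *The frame of Step* 1 *is well centred. If $\xi$ has a centred frame and $V_N(\xi)\le1$, then the frame $f^+=(x^+,p^+,M^+)$ of Step* 4 *is well centred at level $h/2$, and*

$$\|X^+\|\le4D,\qquad\gamma\|w^+-X^+\|\le4D,\qquad\|M^+\|\le D\|M\|,\qquad\|(M^+)^{-1}\|\le D\|M^{-1}\|.\tag{3.8}$$

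*Proof.* In Step 1 we have $B_fv=v-J(x+Rv)/R$. Thus $\|B_fv-v\|\le1$, which implies (3.2).

Now let $V_N(\xi)\le1$. By (3.4), $E+\frac{\gamma N}2\|e\|^2\le3D$. Hence

$$\|e\|\le1/D,\qquad\|y\|,\|a\|\le3D,\qquad\|S\|\le3nD,\qquad\|S^{-1}\|\le3D/\beta.\tag{3.9}$$

As in (3.7), $\|X^+-y\|\le\|e\|$. Put $Q^+=\gamma(X^+-w^+)=a+\gamma X^+$. These facts give (3.8), and also

$$X^+\in y+\frac1{5n}S\mathbb B,\qquad Q^+\in a+\frac{5n}2S^{-1}\mathbb B.\tag{3.10}$$

Indeed, $5n\|S^{-1}\|\|e\|\le15n/\beta\le1$ and $\frac2{5n}\|S\|\gamma\|X^+\|\le5D^2\gamma\le1$.

Consider the gap function

$$G(X,Q)=\sup_{v\in H}\langle B_fv-Q,X-v\rangle,$$

which is convex in each argument separately. Angle-boundedness says that

$$G(y_i,a_l)\le\sigma\langle a_i-a_l,y_i-y_l\rangle.$$

The inner products on the right are nonnegative and symmetric in $i,l$. By (3.6), their sum over all $i,l$ is $8n^3\beta$. Therefore

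$$G\le4\sigma n^3\beta=D/4\quad\text{on }\operatorname{conv}\{y_i\}\times\operatorname{conv}\{a_i\}.\tag{3.11}$$

Clearly $\operatorname{conv}\{y_i\}\supset y+\frac1nS\mathbb B$. Since $a+Fv=\operatorname{av}(1+\langle g_i,v\rangle)a_i$, we also have $\operatorname{conv}\{a_i\}\supset a+F\mathbb B$.

The matrix $S^{1/2}FS^{1/2}$ has symmetric part $\beta I$, so its inverse has norm at most $1/\beta$. By (3.9),

$$\|F^{-1}S^{-1}\|=\big\|S^{1/2}(S^{1/2}FS^{1/2})^{-1}S^{-1/2}\big\|\le\frac{\sqrt{\|S\|\|S^{-1}\|}}\beta\le\frac{3nD}{\beta^{3/2}}=\frac2{25n}.$$

Thus $\operatorname{conv}\{a_i\}\supset a+\frac{25n}2S^{-1}\mathbb B$.

The gap function of $B_{f^+}$ at level $h/2$ is

$$G^+(X,Q)=2G\Big(X^++\frac1{5n}SX,\ Q^++\frac{5n}2S^{-1}Q\Big).$$

By (3.10), (3.11) and the two inclusions, $G^+(X,Q)\le D/2$ whenever $\|X\|,\|Q\|\le4$. Taking $Q=0$ and then $X=0$, we obtain, for all $v$,

$$\langle B_{f^+}v,v\rangle\ge4\|B_{f^+}v\|-D/2,\qquad\langle B_{f^+}v,v\rangle\ge4\|v\|-D/2.$$

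The average of these inequalities is (3.2). □

Let $\Psi_0(s)$ be the state of Step 1. For $1\le i\le mN$, let $\Psi_i$ map a state to its successor in the $i$th pass through Steps 2–4. Put

$$s_-=-m(N+1)-2,\qquad s_+=8R(2D)^m.$$

An *$\eta$-orbit* from $s\in[s_-,s_+]$ is a sequence $\xi_0,\dots,\xi_{mN}$, or an initial part of one, such that

$$\|\xi_0-\Psi_0(s)\|\le\eta,\qquad\|\xi_i-\Psi_i(\xi_{i-1})\|\le\eta.$$

Let $U_i$ be the set of the $i$th terms of all $\eta$-orbits.

**Theorem 3.1.** *Assume* (A1)–(A5)*. There are moderate numbers $\eta_0$ and $C$ such that the following hold for all $\eta\le\eta_0$.*

(i) *All states in $U_i$ have centred frames. These states and their matrices $M^{-1}$ are bounded by $C$.*

(ii) *For $\xi,\xi'\in U_{i-1}$ we have $\|\Psi_i(\xi)-\Psi_i(\xi')\|\le C\|\xi-\xi'\|^{1/4}$, and $\Psi_i(\xi)$ can be computed to any moderate accuracy in polynomial time. The same holds for $\Psi_0$ on $[s_-,s_+]$.*

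(iii) *The last anchor $(x,p)$ of a full $\eta$-orbit from $s$ is within $\eta$ of $\Gamma$, and*

$$\|Bx+p\|\le\epsilon/4,\qquad\|x-\Pi(0,\max\{s,0\})\|\le6R(2D)^m.$$

*Proof.* We begin with two observations about states that, together with $M^{-1}$, obey a given moderate bound.

First, $X$ is Hölder continuous in the state with exponent $1/2$ and a moderate constant. For a fixed frame this is (2.7). To compare two frames, let $X'=\Pi_{f'}(z',r')$ and $q'=z'-X'$, and put

$$X''=M^{-1}(x'+M'X'-x),\qquad q''=M^\top M'^{-\top}q'.$$

By the characterization in Lemma 2.2,

$$X''=\Pi_f\big(X''+q'',\ r'+\|q''\|-\|q'\|\big).$$

The differences $X''-X'$ and $q''-q'$ are at most a moderate multiple of $\|f-f'\|$, so (2.7) applies again. With Lemma 3.1, it follows that $\Psi_i$ and $V_k$ are Hölder with exponent $1/4$ and a moderate constant $C_1$ on the states with centred frames. Lemmas 2.5 and 3.1 make these maps computable.

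Second, a frame within a sufficiently small moderate distance of a well centred frame is centred. Indeed, in the original variables (3.2) reads

$$\langle Bv+p,v-x\rangle\ge2h\|M^{-1}(v-x)\|+2\|M^\top(Bv+p)\|-Dh/2.$$

Moving the frame by $\delta$ changes each term by at most a moderate multiple of $\delta(1+\|v-x\|+\|Bv+p\|)$. The margin between (3.2) and (3.1) absorbs this change.

We now show by induction along an $\eta$-orbit that all frames are centred, that $V_k\le kC_1\eta^{1/4}\le1$ at step $k$, and that the states obey a moderate bound fixed in advance.

At the start of a stage, the state is within $\eta$ of an exact output of Step 1 or Step 4. That output has a well centred frame by Lemma 3.3, and it has $V_1\le0$ by Lemma 3.2(i). During the stage the frame stays within $N\eta$ of this well centred frame, so it is centred. By Lemma 3.2(ii) and the first observation, $V_k$ increases by at most $C_1\eta^{1/4}$ per step.

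To check the bound, note that $V_k\le1$ and (3.4) give $\|e\|\le1$ and $E\le N+2D$. This bounds $w^+$ and $X=ty-e$ by polynomials in $D$, and it bounds $r^+$ in terms of these and $c_f$. By (3.8), in stage $j$ we have

$$\|M\|\le2R(2D)^j,\qquad\|M^{-1}\|\le2(2D)^j,$$

and the anchors remain moderately bounded. None of these bounds involves $C_1$. We may therefore fix the bound first, then $C_1$, and then $\eta_0$. This closes the induction and proves (i) and (ii).

The last anchor is within $\eta$ of $\Gamma$ by Lemma 3.2(i). By (3.8), the total displacement of $x$ is at most

$$\sum_{j<m}8DR(2D)^j+(mN+1)\eta\le6R(2D)^m.$$

Finally, (3.1) gives $\langle Bv+p,v-x\rangle\ge-Dh$ for all $v$. Take $v=x-\frac\rho2(Bx+p)$ and use that $B$ is $\rho^{-1}$-Lipschitz. This yields $\|Bx+p\|^2\le4Dh/\rho$. At the last level the right side is at most $\epsilon^2/16$, by the choice of $m$. □

We now fix moderate numbers $\eta$ and $\eta'$ with

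$$\eta\le\min\Big\{\eta_0,\ \frac\epsilon{24L},\ \frac1{mN+1}\Big\},\qquad\eta'\le\eta,\qquad C(\eta')^{1/4}\le\eta/4.$$

Let $\widehat\Psi_i$ be the following deterministic procedure: compute $\Psi_i$ with error at most $\eta''$, and then add $\eta/2$ to the component $r$. The moderate number $\eta''\le\eta/4$ is chosen in the proof of Lemma 3.4.

A *run* from $\xi\in U_i$ applies $\widehat\Psi_{i+1},\dots,\widehat\Psi_{mN}$ in turn. We put $U_{-1}=[s_-,s_+]$, so that a run may also start from a parameter. Let $(x,p)$ be the last anchor of a run. The run *succeeds* if $\|p-Tx\|\le\epsilon/4$. Its starting point has the *label* $+$ if $\|p\|\ge\|Tx\|$, and the label $-$ otherwise.

**Lemma 3.4.** *If the runs from $s_-$ and $s_+$ do not succeed, their labels are $-$ and $+$, respectively.*

*Proof.* In the run from $s_-$, the clock never exceeds $-1$. Every radius passed to $\Pi_f$ is then zero, and the last anchor has $\|p\|\le\eta$. The label $+$ would give $\|p-Tx\|\le2\eta$, which is a success.

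For the other run put $x^0=\Pi(0,s_+)$. If $x^0\notin Z$, then $\|x^0\|=s_+$. By Theorem 3.1(iii), the last anchor has $\|x\|\ge2R$, and so

$$\|p\|\ge\frac{\|x\|-R}\rho-\frac\epsilon4\ge5L\|x\|-\frac14>L(1+\|x\|)\ge\|Tx\|.$$

Suppose that $x^0\in Z$. We claim that every state of the run satisfies

$$\|w+c_f-M^{-1}(\bar x-x)\|\le r\tag{3.12}$$

for some moderately bounded $\bar x\in Z$. The exact initial state satisfies (3.12) with $\bar x=x^0$. In this run $\chi=1$, so (3.12) implies $x+MX\in Z$. Hence the exact output of Step 3 satisfies (3.12) with $\bar x=x+MX$. In Step 4 it follows that $x^+\in Z$, and the exact new state satisfies (3.12) with $\bar x=x^+$.

The computational error changes the two sides of (3.12) by at most a moderate multiple of $\eta''$. We choose $\eta''$ so that the added $\eta/2$ covers this change, and the claim follows.

Thus the last $x$ is within $\eta$ of $Z$, and $\|Tx\|\le L\eta$. The label $-$ would give $\|p-Tx\|\le2L\eta$, again a success. □

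A single bisection in $s$ is not enough, because runs from nearby parameters may end far apart. We therefore bisect again after each step.

**Algorithm 3.2**

**Step 1.** Set $i=-1$, $\xi^-=s_-$ and $\xi^+=s_+$, and perform the runs from both points. Here and below, go to Step 4 as soon as a run succeeds.

**Step 2.** While $\|\xi^+-\xi^-\|>\eta'$, perform the run from the midpoint, and let the midpoint replace the endpoint with the same label.

**Step 3.** Replace $\xi^\pm$ by $\widehat\Psi_{i+1}(\xi^\pm)$, increase $i$ by one and go to Step 2.

**Step 4.** Let $(x,p)$ be the last anchor of the successful run. Use the contraction of Lemma 2.1 to find $u'\in K$ with $\|u'-Jx\|\le\rho\epsilon/10$. Return $u=J_{\varphi(u')}[x]$.

We can now state the main result.

**Theorem 3.2.** *Assume* (A1)–(A5)*, and let $\epsilon\in(0,1]$. Algorithm* 3.2 *returns an $\epsilon$-solution of* (2.1)*. The number of evaluations of $T$, resolvents $J_{\varphi(u)}$ and arithmetic operations that it uses is bounded by a polynomial in*

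$$n,\qquad\sigma,\qquad\alpha,\qquad\log\frac{2LR\ell}{\nu\epsilon}.$$

*Proof.* We claim that, until a run succeeds, the endpoints $\xi^\pm$ have the labels $\pm$ and the whole segment between them lies in $U_i$. Initially this holds by Lemma 3.4, and Step 2 preserves it.

Step 3 preserves the labels, because runs are deterministic. Each $\widehat\Psi_{i+1}(\xi^\pm)$ is within $3\eta/4$ of $\Psi_{i+1}(\xi^\pm)$. By Theorem 3.1(ii),

$$\|\Psi_{i+1}(\xi^+)-\Psi_{i+1}(\xi^-)\|\le\eta/4.$$

Both new endpoints therefore lie in the ball of radius $\eta$ about $\Psi_{i+1}(\xi^-)$. This ball is contained in $U_{i+1}$, which proves the claim.

Suppose that Step 2 ends at $i=mN$ without a success. The two anchors are then within $\eta'$ of each other, and $\|p\|-\|Tx\|$ is nonnegative at one and negative at the other. Each is within $\eta$ of $\Gamma$. By (2.6), each satisfies

$$\|p-Tx\|\le(1+L)(2\eta+\eta')\le\epsilon/4,$$

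a contradiction. So some run succeeds.

Every segment has moderately bounded length, so each of the at most $mN+2$ bisections uses polynomially many runs. A run has at most $mN+1$ steps, each of polynomial cost by Theorem 3.1(ii). Since $m$ and $N$ are polynomial in $\mathcal L$, the running time is as stated.

For the successful run, Theorem 3.1(iii) gives $\|Tx+Bx\|\le\epsilon/2$. Since $x-Jx=\rho Bx$ and $\|T(Jx)\|\le2LR$,

$$\|Bx\|\le\epsilon/2+2LR+\rho L\|Bx\|.$$

Hence $\|Bx\|\le3LR$, and

$$\|T(Jx)+Bx\|\le\epsilon/2+3\rho L^2R\le4\epsilon/5.$$

Both $u'$ and $u$ are within $\rho\epsilon/10$ of $Jx$. The optimality condition for $u$ and (A4) give

$$\varphi(v,u)-\varphi(u,u)\ge\Big\langle\frac{x-u}\rho,v-u\Big\rangle-\ell\|u-u'\|\|v-u\|,\quad\forall\ v\in K.$$

The left side of (2.1) is therefore at least

$$-\Big(\frac{4\epsilon}5+\Big(L+\frac1\rho+2\ell\Big)\frac{\rho\epsilon}{10}\Big)\|v-u\|\ge-\epsilon\|v-u\|.\qquad\square$$

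A regularization removes (A5), at the price of the logarithmic dependence on the accuracy.

**Corollary 3.1.** *Assume only* (A1)–(A4)*, and let $\epsilon\in(0,1]$. Then an $\epsilon$-solution of* (2.1) *can be found in time polynomial in $n$, $\alpha$, $\ell R/\epsilon$ and $\log(2L/\nu)$.*

*Proof.* Put $\mu=\epsilon/(2R)$ and $\varphi_\mu(v,u)=\varphi(v,u)+\frac\mu2\|v\|^2$. This bifunction satisfies (A4), and its operator is $A+\mu I$. Its resolvent is obtained from that of $\varphi$ by rescaling the argument and the parameter.

By skew-symmetry and (A4), the right side of (2.3) is at most

$$\varphi(u',v)-\varphi(u,v)+\varphi(u,u')-\varphi(u',u')\le\ell\|u-u'\|\|v-u'\|.$$

Hence the left side of (2.2) for $A+\mu I$ is at most

$$\langle a-a',u-u'\rangle+(\ell+\mu)\|u-u'\|\|v-u'\|-\mu\|v-u'\|^2\le\langle a-a',u-u'\rangle+\frac{(\ell+\mu)^2}{4\mu}\|u-u'\|^2.$$

So $\varphi_\mu$ satisfies (A5) with $\sigma=\lceil(1+\ell/\mu)^2\rceil$. An $\epsilon/2$-solution for $\varphi_\mu$ is an $\epsilon$-solution for $\varphi$, and Theorem 3.2 applies. □

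**Remark 3.1.** For the mixed variational inequality, $\varphi(v,u)=\psi(v)$, we may take $\sigma=\ell=1$. Under (A1)–(A3), the running time is then independent of the convex function $\psi$.

## 4. CONCLUSIONS

We have shown that, under (A1)–(A5), mixed quasi variational inequalities with a pseudomonotone operator can be solved in time polynomial in the dimension, the angle bound, the Łojasiewicz exponent and the logarithms of the remaining data, including $1/\epsilon$. Neither a Minty solution nor a potential is needed. The degree of the polynomial is large, and we make no claim of practical efficiency.

Two restrictions remain. Angle-boundedness is used only to obtain (3.11), and we have not proved a logarithmic dependence on $1/\epsilon$ for general skew-symmetric bifunctions. The Łojasiewicz inequality is used only to evaluate $\Pi$, and we do not know whether it can be removed.
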